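# Posterior Consistency at Every Density for Infinite Dimensional Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomly truncated series priors on the logarithm of a density on $[0,1]$, with coefficient scales $\lambda^{-\beta}$ and a coefficient density of order $\exp(-c|x|^{p_*})$. The observations are i.i.d. from an arbitrary distribution. For $1/2<\beta<5/2$, sufficiently smooth wavelet priors with any $p_*>0$, and Fourier priors with $p_*=2$, are Hellinger consistent at *every* density, including those outside the Kullback–Leibler support. Their known Besov concentration rates are stable, up to logarithmic factors, under arbitrary Hellinger perturbations of the true distribution. In contrast, Fourier priors with $p_*<2$ and $\beta>1/2$, such as the Laplace prior, are inconsistent at a Baire-generic density. Along a subsequence, their expected $\mathbb L_1$-error tends to its maximal value 2.

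**Keywords:** Bayesian non-parametric, universal consistency, misspecification, wavelets and Fourier bases, posterior inconsistency

## 1 Introduction

Kernel density estimators converge in $\mathbb L_1$ whatever the true density (Devroye 1983). Whether a Bayesian procedure can offer such a guarantee is an old concern. Tail-free priors are weakly consistent everywhere (Freedman 1963), but generic priors are not, and natural priors can fail too (Freedman 1965; Diaconis and Freedman 1986). For priors on smooth densities, the general theory of Schwartz (1965), Barron et al. (1999) and Ghosal et al. (2000) requires prior mass in Kullback–Leibler neighbourhoods of the true density $f_0$. If the prior charges only bounded densities, this excludes every $f_0$ of infinite entropy.

The same difficulty arises in robustness. A small fraction of outliers barely moves a distribution in Hellinger distance, but it can make all Kullback–Leibler divergences infinite. The misspecification theory of Kleijn and van der Vaart (2006) gives convergence to a Kullback–Leibler projection, which may be far from the truth. Baraud and Birgé (2020) obtain Hellinger robustness by replacing the likelihood with another criterion.

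We consider both questions for the ordinary posterior under the priors of Rivoirard and Rousseau (2012). Let $(\phi_\lambda)_{\lambda\ge0}$, with $\phi_0=1$, be one of the following orthonormal bases of $\mathbb L_2[0,1]$:

- the Fourier basis, $\phi_{2l-1}(x)=\sqrt2\sin(2\pi lx)$ and $\phi_{2l}(x)=\sqrt2\cos(2\pi lx)$;
- a wavelet basis, where $\phi_{2^j+l}$ is the periodization of $2^{j/2}\varphi(2^j\cdot-l)$ and $\varphi\in C^1$ has compact support.

We identify $\theta\in\mathbb R^k$ with the function $\sum_{\lambda=1}^k\theta_\lambda\phi_\lambda$ and set $f_\theta=e^\theta/\int_0^1e^\theta$. The prior draws $k$ and then independent coefficients.

Rivoirard and Rousseau proved adaptive rates when $\log f_0$ lies in a Besov ball. Related results, also for regular log-densities, are due to Scricciolo (2006), van der Vaart and van Zanten (2008), Agapiou and Castillo (2024) and Dolera et al. (2026). The rates of Rivoirard and Rousseau are the same for both bases, and for Gaussian and non-Gaussian coefficients. They suggested that the bases might differ under other losses.

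We show that they already differ under Hellinger loss, once the assumptions on the truth are removed. For coefficient decay $1/2<\beta<5/2$, sufficiently smooth wavelet priors and Gaussian Fourier priors are consistent at every density and robust to contamination. Fourier priors with tail exponent $p_*<2$ have neither property. To our knowledge, neither conclusion was known. Unlike the counterexample of Barron et al. (1999), these inconsistent priors were not designed to fail, and they include priors that are adaptive minimax up to logarithms. Their failure is reminiscent of the divergence of thresholded Fourier series (Körner 1996; Temlyakov 1998).

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 concludes. The technical lemmas are proved in the Appendix.

**Notation.** The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. from a probability measure $P_0$ on $[0,1]$. Their empirical measure is $P_n$, the expectation is $\mathbb E_0$, and $\ell_n(\theta)=\sum_i\log f_\theta(X_i)$. We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $K$ for the Kullback–Leibler divergence. Functions on $[0,1]$ are extended periodically. The set $\mathcal D_j$ consists of the dyadic intervals, or *cells*, of length $2^{-j}$, counted modulo 1. For a cell $Q$, $tQ$ is the concentric interval of length $t|Q|$. Constants $C,c$ may change from line to line, and $a\lesssim b$ means $a\le Cb$.

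## 2 Prior models and main results

The prior $\varpi$ on $k\ge1$ satisfies, for some $c_1,c_2>0$,
$$e^{-c_1k\log(2k)}\le\varpi(k)\le e^{-c_2k}.$$
This covers Poisson and geometric priors. Given $k$, the variables $\lambda^\beta\theta_\lambda/\sqrt{\tau_0}$, $\lambda\le k$, are i.i.d. with density $g$. Here $\beta>1/2$, $\tau_0>0$ and
$$A_*e^{-\tilde c_*|x|^{p_*}}\le g(x)\le B_*e^{-c_*|x|^{p_*}}$$
for positive constants $A_*,B_*,\tilde c_*,c_*,p_*$. We denote this prior by $\pi$. The posterior $\mathbb P^\pi\{\cdot|X^n\}$ is proportional to $e^{\ell_n}d\pi$.

The positive results assume $1/2<\beta<5/2$, $\tilde c_*=c_*$, and one of the following cases.

**[Case (W)]** The exponent $p_*>0$ is arbitrary. The basis is a wavelet basis with $\varphi\in C^N$ having $N$ vanishing moments, where $N$ is large enough depending on $\beta$ and $p_*$.

**[Case (FG)]** The basis is the Fourier basis and $p_*=2$.

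**Theorem 2.1.** *Assume $1/2<\beta<5/2$, $\tilde c_*=c_*$, and (W) or (FG). For every density $f_0$ and every $\epsilon>0$,*
$$\mathbb P^\pi\{h(f_0,f_\theta)>\epsilon\,|X^n\}\to0\quad\text{almost surely}.$$
*More generally, there is $C$ depending only on the prior such that, if the singular part of $P_0$ has mass $s>0$, then almost surely*
$$\mathbb P^\pi\{h^2(P_0,f_\theta)>Cs\log(2+1/s)\,|X^n\}\to0 .$$

Every density $f$ satisfies $h^2(P_0,f)\ge s$, so the second bound is optimal up to the logarithm.

Let $\mathcal B^\gamma(R)$ be the set of sequences with $\sum_{2^j\le\lambda<2^{j+1}}\theta_\lambda^2\le R^22^{-2j\gamma}$ for all $j\ge0$. Up to a change of radius, it contains the Sobolev and Besov balls considered by Rivoirard and Rousseau.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $R>0$, $\gamma>1/2$ and $\beta\le\gamma+\min(1/2,1/p_*)$. There is $C$ such that, uniformly over all probability measures $P_0$ and all $\bar\theta\in\mathcal B^\gamma(R)$,*
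$$\mathbb E_0\mathbb P^\pi\{h^2(P_0,f_\theta)>Cr_n\log^2(2+1/r_n)\,|X^n\}\to0,\qquad r_n=h^2(P_0,f_{\bar\theta})+n^{-\frac{2\gamma}{2\gamma+1}} .$$

When $P_0=f_{\bar\theta}$, this is the minimax rate up to a logarithm. A fraction $t$ of outliers from any distribution adds at most $Ct\log^2(2+1/t)$ to the bound, a quantity that does not grow with $n$.

For the negative result, set $\mathcal R_n(f_0)=\mathbb E_0\int\|f_\theta-f_0\|_1\,d\mathbb P^\pi(\theta|X^n)\in[0,2]$.

**Theorem 2.3.** *Consider the Fourier basis, any $\beta>1/2$ and any $0<p_*<2$.*

*(i) For every density $f$, every $\epsilon>0$ and all large $n$, there is a smooth positive density $f_{0,n}$ with $\|f_{0,n}-f\|_1\le\epsilon$ and $\mathcal R_n(f_{0,n})>2-\epsilon$.*

*(ii) The set of densities $f_0$ with $\limsup_n\mathcal R_n(f_0)=2$ contains a dense $G_\delta$ subset of the space of densities with the $\mathbb L_1$-distance.*

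**Corollary 2.1.** *Let $1/2<\beta<5/2$, $\tilde c_*=c_*$ and $0<p_*\le2$. Sufficiently smooth wavelet priors are consistent at every density. The Fourier prior is consistent at every density if and only if $p_*=2$.*

## 3 Proof of Theorems 2.1 and 2.2

The idea is to compare a parameter $\theta$ with a competitor. The competitor is close to a smooth approximation of $P_0$ on most of $[0,1]$, yet it keeps a fixed fraction of every peak of $f_\theta$. It therefore loses only a bounded amount of log-likelihood on each outlier. The difficulty is to build it without reducing the prior density.

Write $p=p_*$ and $\alpha=\beta-1/2$. For a function $v$ with coefficients $v_\lambda$, define the *energies*
$$\mathcal E_j(v)=\sum_{2^j\le\lambda<2^{j+1}}\lambda^{\beta p}|v_\lambda|^p,\qquad\mathcal E(v)=\sum_{j\ge0}\mathcal E_j(v).$$
Put $\Xi=k+\mathcal E(\theta)$. Unless stated otherwise, constants depend only on the prior.

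All the priors of Section 2 satisfy, for some $c_3>0$,
$$\int e^{2c_3\Xi}d\pi\le C,\qquad\|f_\theta\|_\infty\le C(1+\|\theta'\|_\infty)\le(2\Xi)^C.\tag1$$
The first bound follows from the tails of $\varpi$ and $g$. The second follows by integrating $e^\theta$ near its maximum. Moreover, for $\theta^\circ\in\mathbb R^{k^\circ}$ with $k^\circ\le n$, and for any data,
$$\int e^{\ell_n(\theta)-\ell_n(\theta^\circ)}d\pi\ge\exp\{-C(k^\circ\log n+\mathcal E(\theta^\circ))\}.\tag2$$
To see this, integrate over the cube of side $n^{-3-\beta}$ centred at $\theta^\circ$, on which $\|\theta-\theta^\circ\|_\infty\lesssim1/n$.

We use a reference density $f^\circ=f_{\theta^\circ}$ and a number $w\in(0,1]$ such that
$$f^\circ\ge1/n,\qquad h^2(P_0,f^\circ)\le w,\qquad k^\circ+\mathcal E(\theta^\circ)\le nw.\tag H$$
Proposition 6.1 shows that the posterior then concentrates on
$$\{\Xi\le Cnw\log n,\ \ h^2(f^\circ,f_\theta)\le Cw\log^2n\}.$$
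Our task is to remove the dependence on $n$ from the last bound.

### Two lemmas

Let $\Lambda(\theta)=\ell_n(\theta)-c_*\tau_0^{-p/2}\mathcal E(\theta)$.

**Lemma 3.1.** *Assume $\tilde c_*=c_*$, and let $1\le m\le n$ and $b>0$. Call $\theta\in[-n^b,n^b]^k$ improvable if some $\tilde\theta\in[-n^b,n^b]^{k\vee m}$ satisfies $\tilde\theta_\lambda=\theta_\lambda$ for $\lambda>m$ and $\Lambda(\tilde\theta)\ge\Lambda(\theta)+C_bm\log n$. If $C_b$ is large enough, the improvable parameters have posterior probability at most $e^{-m}$, for any data.*

*Proof.* Fix $k>m$ and $(\theta_\lambda)_{\lambda>m}$. Let $\Lambda^*$ be the maximum of $\Lambda$ over the first $m$ coordinates in $[-n^b,n^b]^m$. Their conditional posterior density is proportional to $e^\Lambda$ up to factors $e^{\pm Cm\log n}$.

The integral of $e^\Lambda$ over improvable points is at most $(2n^b)^me^{\Lambda^*-C_bm\log n}$. On a cube of side $n^{-C}$ at a maximizer, $\Lambda\ge\Lambda^*-1$. Comparing the two integrals proves the conditional bound. The models $k\le m$ are all compared in the same way with a cube in the model $k=m$, using $\varpi(m)\ge e^{-Cm\log n}$. ∎

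Let $v_{\le j}=\sum_{0\le\lambda<2^{j+1}}v_\lambda\phi_\lambda$ and $v_{>j}=v-v_{\le j}$. Set
$$\kappa=\min\{1,\alpha p/2,(2-\alpha)p/2\},\qquad\bar{\mathcal E}_j=\sum_i2^{-\kappa|i-j|}\mathcal E_i(v),\qquad b_Q=\sup_{7Q}|v_{>j}|\quad(Q\in\mathcal D_j).$$
Let $\mathcal K_\delta$ be the Cauchy density with scale $\delta$. The following lemma, proved in Section 6.3, builds the competitor.

**Lemma 3.2.** *Assume $0<\alpha<2$ and (W) or (FG). Let $N_1>3+1/p$ be an integer, with $N\ge N_1+2/p$ in case (W). For each $\epsilon>0$ there are $L,C\ge2$ with the following property.*

*Let $v$ have finitely many nonzero coefficients. Let $J\ge3$, $\Delta=2^{-J}$, $L\Delta\le\delta_1\le1$, $0<\eta\le1$ and $T=\log(1/\eta)+C$. Then there exist a periodic $u\in C^{N_1}$, a continuous periodic function $\delta$ with values in $(0,\delta_1]$, and a set $\mathcal H\subset\mathcal D_J$ such that, with*
$$G(x)=\int_{\mathbb R}\mathcal K_{\delta(y)}(x-y)e^{v(y)}dy,$$

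*(a) $v-T\le u+v_{>J}\le\max\{\log(1+\eta G),\,v-T\}$;*

*(b) $u\ge-3b_Q$ on each $Q\in\mathcal D_J\setminus\mathcal H$, and $\#\mathcal H+\sum_{Q\in\mathcal D_J}b_Q^p\le C\Delta^{\alpha p}\bar{\mathcal E}_J$;*

*(c) $\sum_j2^{\kappa p(j-J)_+}\mathcal E_j(u)\le\epsilon\sum_{j\le J}\mathcal E_j(v)+C(\bar{\mathcal E}_J+\delta_1^{-1-\alpha p})$;*

*(d) $\|u^{(r)}\|_\infty\le C\Delta^{-r}(1+\bar{\mathcal E}_J^{1/p})$ for $1\le r\le N_1$.*

### The main estimate

Fix $c_4\in(0,1/10)$ so small that
$$1+c_4p-(1-3c_4)(1+\alpha p)\le-c_4.\tag3$$
Put $a=c_4/2$ and $N_1=\lceil(3+1/p)/c_4\rceil$. The regularity required in (W) is $N\ge N_1+2/p$.

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, let (H) hold with $w\ge n^{-a}$, $k^\circ\le\sqrt n$ and $\|f^\circ\|_\infty\le n^a$. Let $\delta_1\in(0,1]$ and $D\ge1$ satisfy $\delta_1^{-1-\alpha p}\le\sqrt n$ and $\mathcal K_\delta*f^\circ\le Df^\circ$ for all $\delta\le\delta_1$. Then, for $n\ge n_0$,*
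$$\mathbb E_0\mathbb P^\pi\{h^2(f^\circ,f_\theta)>Cw\log(2D/w)\,|X^n\}\le Ce^{-\sqrt n},$$
*where $C$ and $n_0$ depend only on the prior.*

*Proof.* Let $m=\lceil n^{1-c_4}\rceil$. Consider the sets $\{\psi>0\}$ with $\psi\in\mathrm{span}(\phi_0,\dots,\phi_m)$, and the unions of cells of length at least $n^{2c_4-1}$. Both classes have VC dimension at most $m+1$. By the VC and bounded difference inequalities (Giné and Nickl 2016, Chapter 3), with probability at least $1-e^{-m}$ all these sets $B$ satisfy
$$|P_n(B)-P_0(B)|\lesssim\sqrt{m/n}\lesssim w.\tag4$$
We work on this event. Fix $\theta$ with $\Xi\le Cnw\log n$, and put $H=h(f^\circ,f_\theta)$. By Proposition 6.1 and Lemma 3.1, it suffices to show that $\theta$ is improvable when $H^2>Cw\log(2D/w)$.

**Choice of a level.** Let $v=\log(f_\theta/f^\circ)$. Then $\sum_j\bar{\mathcal E}_j\lesssim\mathcal E(v)\lesssim nw\log n$. Hence some $J$ with $n^{1-3c_4}\le2^J\le n^{1-2c_4}$ satisfies
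$$\bar{\mathcal E}_J\lesssim nw.$$
Apply Lemma 3.2 with this $J$ and $\eta=w/D$. Let $S_mu=\sum_{\lambda\le m}u_\lambda\phi_\lambda$. By (d),
$$\|u-S_mu\|_\infty\lesssim m^{1-N_1}\|u^{(N_1)}\|_\infty\lesssim n^{-2}.$$
Define $\tilde\theta$ as $\theta^\circ+S_mu+v_{>J}$ minus its mean. It agrees with $\theta$ beyond index $m$. The coordinates of both are bounded by $n^{2+2/p}$.

**The energy.** At levels $j\le J$, we have $\mathcal E_j(\tilde\theta)\lesssim\mathcal E_j(\theta^\circ)+\mathcal E_j(u)$. At levels $j>J$, we have $\tilde\theta_\lambda=\theta_\lambda+u_\lambda1_{\lambda\le m}$. There we use
$$|x+y|^p\le(1+t)|x|^p+Ct^{-p}|y|^p,\qquad t=2^{-\kappa(j-J)}.$$
Summing gives
$$\mathcal E(\tilde\theta)\le\sum_{j>J}\mathcal E_j(\theta)+\bar{\mathcal E}_J+C\mathcal E(\theta^\circ)+C\sum_j2^{\kappa p(j-J)_+}\mathcal E_j(u),$$
with $C$ depending only on $p$. Since $\mathcal E_j(v)\lesssim\mathcal E_j(\theta)+\mathcal E_j(\theta^\circ)$, a small enough $\epsilon$ in (c) yields
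$$\mathcal E(\tilde\theta)\le\mathcal E(\theta)+Cnw.\tag5$$

**The likelihood.** By Fubini's theorem and periodicity, $\int_0^1f^\circ G\le D\int_0^1f^\circ e^v=D$. So (a) gives $\int_0^1f^\circ e^{u+v_{>J}}\le1+2w$, and
$$\log(f_{\tilde\theta}/f_\theta)\ge u-v_{\le J}-Cw.$$
Let $B$ be the union of the cells of $\mathcal D_J$ that belong to $\mathcal H$ or have $b_Q>n^{-c_4}$. By (b) and (3), its Lebesgue measure is at most
$$C\Delta^{1+\alpha p}n^{1+c_4p}\lesssim n^{-c_4}.$$
Therefore $P_0(B)\le2\int_Bf^\circ+2w\lesssim w$, and $P_n(B)\lesssim w$ by (4).

Put $\Psi(t)=\max\{-T,\min(-t,2)\}$. By (a), $u-v_{\le J}\ge-T$ everywhere. By (b), $u\ge-3n^{-c_4}$ off $B$. Hence
$$\log(f_{\tilde\theta}/f_\theta)\ge\Psi(v_{\le J})-(T+2)1_B-Cw .$$
Apply (4) to the level sets of $v_{\le J}$, and use $|v-v_{\le J}|\le n^{-c_4}$ off $B$. This gives
$$P_n\log(f_{\tilde\theta}/f_\theta)\ge P_0\Psi(v)-CTw.$$

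We have $\Psi(t)\ge2(1-e^{t/2})$ and $|\Psi(t)|\le4|1-e^{t/2}|$. Thus $\int\Psi(v)f^\circ\ge H^2$ and $\int\Psi(v)^2f^\circ\le16H^2$. Apply the identity
$$x-y=2\sqrt y(\sqrt x-\sqrt y)+(\sqrt x-\sqrt y)^2$$
to the densities of $P_0$ and $f^\circ dx$ with respect to a common dominating measure. The Cauchy–Schwarz inequality gives
$$P_0\Psi(v)\ge H^2-8H\sqrt w-Tw .$$
Together with (5), this shows that $\Lambda(\tilde\theta)-\Lambda(\theta)\ge n(H^2/2-CTw)$. Since $T\lesssim\log(2D/w)$ and $m\log n=o(nw)$, the proposition follows. ∎

### End of the proofs

*Proof of Theorem 2.1.* We may assume $s\le1/4$, the bound being trivial otherwise. The normalized absolutely continuous part of $P_0$ is within squared Hellinger distance $2s$ of $P_0$. The densities $f_\theta$ are $\mathbb L_1$-dense among all densities. So for each $w\in(2s,1]$ there is a fixed $\theta^\circ$ with $h^2(P_0,f^\circ)\le w$.

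Since $f^\circ$ is continuous and positive, we can take $D=2$ for some fixed $\delta_1>0$. Proposition 3.1 then applies for all large $n$. By the Borel–Cantelli lemma, the posterior probability of $\{h^2(P_0,f_\theta)>Cw\log(4/w)\}$ tends to zero almost surely. Take $w=3s$ if $s>0$, and $w$ arbitrarily small if $s=0$. ∎

*Proof of Theorem 2.2.* Let $\theta^\circ$ be the truncation of $\bar\theta$ at $k^\circ=\lceil r_n^{-1/(2\gamma)}\rceil\lesssim nr_n$. Since $\gamma>1/2$, both functions are uniformly bounded, so $h^2(f_{\bar\theta},f^\circ)\lesssim\|\bar\theta-\theta^\circ\|_2^2\lesssim r_n$. Hölder's inequality and the condition on $\beta$ give
$$\mathcal E(\theta^\circ)\lesssim\sum_{2^j\le k^\circ}2^{j\{(\beta-\gamma)p+(1-p/2)_+\}}\lesssim k^\circ.$$
Thus (H) holds for large $n$ with $w=Cr_n$, unless $w>1$, in which case the claim is trivial.

If $w<n^{-a}$, then $\log n\lesssim\log(1/w)$ and Proposition 6.1 suffices. Otherwise, apply Proposition 3.1 with $\delta_1=1$ and $D=\sup f^\circ/\inf f^\circ\le C$. ∎

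## 4 Proof of Theorem 2.3

We construct two nearly singular densities $f_0$ and $f^*$. The logarithm of $f^*$ has a sparse spectrum, which gives it small energy when $p<2$. The spectrum of $f_0-f^*$ is so diffuse that no parameter of moderate energy can detect the difference. The posterior then selects $f^*$.

Let $e(t)=e^{2\pi it}$. The starting point is the following finite dimensional construction, proved in Section 6.4.

**Lemma 4.1.** *For every $\epsilon>0$ there exist $A,B>0$, an integer $I$, real trigonometric polynomials $V_1,\dots,V_I$, and a real finite sum*
$$d(y,z)=\sum_{q\ne0}d_q(z)e(qy),\qquad d_q\in C_c^\infty(\mathbb R^I),$$
*with the following properties. Let $Z$ be standard Gaussian in $\mathbb R^I$ and $\rho(y,z)=\exp\{\sum_lV_l(y)z_l-A^2/2\}$. Then $\mathbb Ed_q(Z)=0$, $\mathbb E\nabla d_q(Z)=0$, $0<\rho+d\le B\rho$, and*
$$\int_0^1\mathbb E\big[\,|\rho+d-1|+\min(\rho,1)\big](y,Z)\,dy\le2\epsilon.$$

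### Construction

Fix $\epsilon<1/10$. By density, we may assume that $f=f_{\theta^\circ}$. In this section, constants may also depend on $\epsilon$ and $\theta^\circ$.

Since $\beta>1/2$, there is $\vartheta\in(0,1/2)$ with $(1+\vartheta)\beta p+(1-\vartheta)(1-p/2)>1+\vartheta$. Choose an integer $m$, an even integer $M\asymp m^{1+\vartheta}$, and a set $S\subset\{1,\dots,m\}$ of size $s\asymp m^{1-\vartheta}$ such that
$$M^{\beta p}s^{1-p/2}\asymp\frac n{\log n},\qquad\int_0^1r^4\lesssim\frac1m,\quad\text{where }r(x)=\frac1s\sum_{\nu\in S}\cos(2\pi\nu x).\tag6$$
To obtain $S$, select each integer independently with probability $m^{-\vartheta}$. The expected number of solutions of $\nu_1+\nu_2=\nu_3+\nu_4$ in $S$ is then $O(m^{3-4\vartheta})$. Note that $m\ge n^c$ and $M\le n^{1-c}$ for some $c>0$.

Let $Z(x)\in\mathbb R^I$ have coordinates
$$Z_l(x)=s^{-1/2}\sum_{\nu\in S}\{\xi_{l\nu}\cos(2\pi\nu x)+\xi'_{l\nu}\sin(2\pi\nu x)\},$$
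with independent standard Gaussian coefficients. Define
$$\rho_n(x)=f(x)\rho(Mx,Z(x)),\qquad d_n(x)=f(x)d(Mx,Z(x)).$$
Let $f^*$ and $f_0=f_{0,n}$ be the densities proportional to $\rho_n$ and $\rho_n+d_n$. Then $f^*=f_{\theta^*}$, where $\theta^*=\theta^\circ+\sum_lV_l(M\cdot)Z_l$.

Let $\Omega_n$ be the event that $\|Z_l\|_2\le2$ and $\|Z_l\|_\infty\le C\sqrt{\log n}$ for all $l$, and that
$$\|\rho_n+d_n-f\|_1+\int\min(\rho_n,f)\le5\epsilon .$$
Each $Z(x)$ is standard Gaussian and $M\to\infty$. By Lemma 4.1 and Markov's inequality, $\Omega_n$ therefore has probability at least $1/3$ for large $n$. Below, probabilities refer to the joint law of $Z$ and a sample from $f_0$, and all bounds are asserted on $\Omega_n$.

By Bernstein's inequality for trigonometric polynomials, the $i$-th derivative of $f\,d_q(Z)$ is $O((m\sqrt{\log n})^i)$. Since $q\ne0$, integration by parts gives
$$\max_{0\le\lambda\le M}\Big|\int\phi_\lambda d_n\Big|=O(n^{-b})\quad\text{for every }b.\tag7$$
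In particular, for large $n$,
$$f_0\le2Bf^*,\qquad\|f_0-f\|_1\le10\epsilon,\qquad\int\min(f^*,f_0)\le25\epsilon.\tag8$$
The parameter $\theta^*$ has bounded $\ell_2$-norm and $O(s)$ nonzero coordinates, all of index $O(M)$. Hölder's inequality and (6) give $\mathcal E(\theta^*)\lesssim n/\log n$.

### The sample is indistinguishable from $f^*$

Put $\Gamma_n=\exp\{(\log n)^{2/3}\}$, and write $a_n\preceq b_n$ if $a_n\le C\Gamma_n^Cb_n$. We claim that, for each fixed $C_0$,
$$\sup\Big\{\Big|P_n\theta-\int\theta f^*\Big|:\ \Xi\le C_0n,\ \|\theta\|_1\le\Gamma_n\Big\}\to0\quad\text{in probability}.\tag9$$
By (7), it is enough to prove this for the two linear forms $\mu(\psi)=(P_n-P_0)\psi$ and $\mu(\psi)=\int\psi d_n$.

We first record their concentration. The second form is a centred function of the Gaussian coefficients, with Lipschitz constant $C\|\psi\|_2/\sqrt s$. For the first, we use Bernstein's inequality, $\|f_0\|_\infty\preceq1$ and $s\le n$. Thus, for deterministic $\psi$, both forms satisfy
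$$|\mu(\psi)|\preceq\|\psi\|_2\sqrt{t/s}+\|\psi\|_\infty t/s\tag{10}$$
outside an event of probability $2e^{-t}$.

**Fourier coefficients.** We show that $\hat\mu=(\mu(\phi_\lambda))_{\lambda\le C_0n}$ satisfies, with probability tending to one,
$$\|\hat\mu\|_{\ell_2}\preceq1,\qquad\|\hat\mu\|_{\ell_4}\preceq m^{-1/4},\qquad\|\hat\mu\|_{\ell_\infty}\preceq s^{-1/2}.\tag{11}$$
The last bound follows from (10). For $P_n-P_0$, the other two follow from second and fourth moments. For $d_n$, the first follows from boundedness, and only the second needs proof.

The sum of the fourth powers of the moduli of the Fourier coefficients of $d_q(Z)$ is
$$\iiint\prod_{i=1}^4F_i(Z(x_i))\,dx\,dy\,dy',\qquad(x_i)_i=(x,\,x+y,\,x+y',\,x+y+y'),$$
where each $F_i$ is $d_q$ or its conjugate. Let $\Phi(t)$ be the expectation of the product when the correlations $r(x_i-x_j)$, $i\neq j$, are multiplied by $t\in[0,1]$. By Gaussian interpolation, each derivative in $t$ applies the operator $\sum_{i<j}r(x_i-x_j)\nabla_i\cdot\nabla_j$.

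After at most three derivatives, every term has a factor that has been differentiated at most once. At $t=0$ the factors are independent, and that factor is centred by Lemma 4.1. Taylor's formula therefore gives $|\Phi(1)|\lesssim\max_{i<j}r(x_i-x_j)^4$, whose integral is $O(1/m)$ by (6). Multiplication by $f(x)e(qMx)$ is bounded for the $\ell_4$-norm of the coefficients, so (11) follows.

**Low frequencies.** Let $\theta^+=\sum_{\lambda>M}\theta_\lambda\phi_\lambda$. Then
$$|\mu(\theta-\theta^+)|\le\|\theta\|_1\Big\|\sum_{1\le\lambda\le M}\mu(\phi_\lambda)\phi_\lambda\Big\|_\infty.$$
For $d_n$, this is negligible by (7). For $P_n-P_0$, it is $\preceq\sqrt{M/n}$, by Bernstein's inequality for the Dirichlet kernel on a grid of $O(M)$ points.

It remains to bound $\mu(\theta^+)$. The Lebesgue constants are $O(\log n)$, so by (6) the function $\theta^+$ belongs to
$$\mathcal A=\Big\{\psi\in\mathrm{span}(\phi_\lambda:M<\lambda\le C_0n):\ \|\psi\|_1\le\Gamma_n^2,\ \sum|\psi_\lambda|^p\le\Gamma_ns^{1-p/2}\Big\}.$$

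**The case $1<p<2$.** Let $p'$ be the conjugate exponent. Interpolation in (11) gives $\|\hat\mu\|_{\ell_{p'}}\preceq(s/m)^cs^{1/p'-1/2}$ for some $c>0$. By Hölder's inequality, $\sup_{\mathcal A}|\mu|\preceq(s/m)^c$, which decays polynomially.

**The case $p\le1$.** We use chaining with Maurey's empirical method, in the spirit of Bourgain et al. (1989) and Rudelson and Vershynin (2008). Let $\psi\in\mathcal A-\mathcal A$ with $\|\psi\|_\infty\le3t$, where $t\ge1$. Then
$$\|\psi\|_2^2\preceq t,\qquad\sum|\psi_\lambda|\preceq\sqrt s\;t^{(1-p)/(2-p)},\tag{12}$$
the second bound by interpolation between $\ell_p$ and $\ell_2$.

Suppose that $\sum|\psi_\lambda|\le b$. Random sampling of its terms, with Hoeffding's inequality on a grid, shows that $\psi$ is within uniform distance $t/2$ of an average of $\lceil Cb^2t^{-2}\log n\rceil$ elements of $\{0,\pm b\phi_\lambda\}$.

Let $\mathcal A_t\subset\mathcal A$ be a minimal $t$-net for the uniform norm. For some dyadic $t_1\preceq s^{1-p/2}$ we can take $\mathcal A_{t_1}=\{0\}$. Cover successively the balls of radius $2t$ by balls of radius $t$, using (12). For dyadic $t\in[1,t_1]$ this gives
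$$\log\#\mathcal A_t+\log n\preceq s\,t^{-1-\tau},\qquad\tau=p/(2-p).$$
By (10), with probability tending to one, every link $\psi$ between $\mathcal A_t$ and $\mathcal A_{2t}$ satisfies $|\mu(\psi)|\preceq t^{-\tau/2}$.

Stop the chain at $t_0\asymp m^{\vartheta/4}$. By (12), the coefficients of the remainder have $\ell_{4/3}$-norm $\preceq s^{1/4}t_0^{1/2}$. By (11), its contribution is $\preceq m^{-\vartheta/8}$. This completes the proof of (9).

### The posterior

By (2), $\int e^{\ell_n(\theta)-\ell_n(\theta^*)}d\pi\ge e^{-o(n)}$. By (8) and (1),
$$\mathbb E_0\int_{\Xi>C_0n}e^{\ell_n(\theta)-\ell_n(\theta^*)}d\pi\le(2B)^n\pi\{\Xi>C_0n\}\le e^{-n}$$
for $C_0$ large. So we may restrict attention to $\Xi\le C_0n$.

We have $\|\log f^*\|_\infty\lesssim\sqrt{\log n}$ and $\int f^*|\log(f^*/f_\theta)|\le K(f^*,f_\theta)+2$. Hence
$$\|\theta\|_1\le2\|\log f_\theta\|_1\le\Gamma_n\{1+K(f^*,f_\theta)\}.$$
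Apply (9) to $\theta^*$ and to $\theta/\{1+K(f^*,f_\theta)\}$. Uniformly in $\theta$,
$$\frac{\ell_n(\theta)-\ell_n(\theta^*)}n\le-K(f^*,f_\theta)+o_P(1)\{1+K(f^*,f_\theta)\}.$$
The posterior therefore concentrates on $\{K(f^*,f_\theta)\le\epsilon^2/2\}$. On this set, Pinsker's inequality and (8) give $\|f_\theta-f_0\|_1\ge2-51\epsilon$.

By Fubini's theorem, for each large $n$ some realization of $Z$ in $\Omega_n$ has $\mathcal R_n(f_0)>2-52\epsilon$. As $\epsilon$ is arbitrary, this proves (i).

Each $\mathcal R_n$ is continuous in $\mathbb L_1$. For every $i\ge1$, the set $\bigcup_{n\ge i}\{\mathcal R_n>2-1/i\}$ is thus open, and it is dense by (i). Baire's theorem gives (ii). ∎

## 5 Conclusions

Under the assumptions of Theorem 2.1, the ordinary posterior shares the universal consistency of kernel estimators. It also resists contamination while remaining adaptive. Rates over Besov balls do not reveal whether a prior has these properties. In the Fourier basis, replacing Gaussian by Laplace coefficients preserves those rates and destroys both properties.

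The inconsistency does not conflict with Schwartz's theory, since a Baire-generic density has infinite entropy.

Several cases are not settled here. The positive results do not cover $\beta\ge5/2$, wavelets of low regularity, densities $g$ with $\tilde c_*\ne c_*$, or deterministic truncation. Fourier priors with $p_*>2$ are covered by neither theorem on consistency. We have not tried to optimize the logarithmic factors.

## 6 Appendix

### 6.1 A preliminary concentration result

**Proposition 6.1.** *For any prior of Section 2, condition (H) implies that, for $n\ge2$,*
$$\mathbb E_0\mathbb P^\pi\{\Xi>Cnw\log n\ \text{ or }\ h^2(f^\circ,f_\theta)>Cw\log^2n\,|X^n\}\le Ce^{-nw}.$$

*Proof.* Let $p_0$ be the density of the absolutely continuous part of $P_0$. Let $O$ be the union of $\{p_0>4f^\circ\}$ and a null set carrying the singular part. Then $P_0(O)\le4w$. With probability at least $1-e^{-nw}$, at most $12nw$ observations fall in $O$. On this event, (1) gives
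$$e^{\ell_n(\theta)-\ell_n(\theta^\circ)}\le(n\Xi)^{Cnw}Y_\theta,\qquad Y_\theta=\prod_{X_i\notin O}\frac{f_\theta}{f^\circ}(X_i).\tag{13}$$

Let $\nu$ be the measure equal to $P_0$ on $O$ and to $f^\circ dx$ elsewhere. Its mass is at least 1, and $\int(dP_0/d\nu-1)^2d\nu\le9w$. Hence $\int(dP_0/d\nu)^2d\nu\le1+9w$. Also
$$\int Y_\theta\,d\nu^n\le(1+4w)^n,\qquad\int\sqrt{Y_\theta}\,d\nu^n\le\{1+4w-h^2(f^\circ,f_\theta)/2\}^n.$$
For any finite measure $\mu$ on the parameters, the Cauchy–Schwarz inequality now gives
$$\mathbb E_0\Big(\int Y_\theta d\mu\Big)^{1/2}\le e^{7nw}\|\mu\|^{1/2},\qquad\mathbb E_0Y_\theta^{1/4}\le e^{7nw-nh^2(f^\circ,f_\theta)/4}.\tag{14}$$

Put $t=nw\log n$. By (2), the posterior denominator is at least $e^{-Ct}$.

On $\{\Xi>C_1t\}$, with $C_1$ large, we have $(n\Xi)^{Cnw}\le e^{c_3\Xi}$. By (1), the measure $e^{c_3\Xi}d\pi$ gives this set mass at most $Ce^{-c_3C_1t}$. The first bound in (14) and Markov's inequality dispose of this set.

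The functions $\log f_\theta$ with $\Xi\le C_1t$ and $h^2(f^\circ,f_\theta)>C_2w\log^2n$ contain a uniform $1/n$-net with at most $e^{Ct\log n}$ elements. Replacing $\theta$ by a net point changes $Y_\theta$ by a factor of at most $e$. For $C_2$ large, the second bound in (14), a union bound and (13) complete the proof. ∎

### 6.2 Function approximation

We work under the assumptions of Lemma 3.2. For $Q\in\mathcal D_j$, set
$$y_Q=\max_{1\le r\le N_1}|Q|^r\sup_{7Q}|v_{\le j}^{(r)}|.$$
Call $Q$ *flat* if $|Q|\inf_{7Q}|v'_{\le j}|\le y_Q/4$.

The next lemma bounds oscillations near turning points by the energy. It is related to the truncation theorem of Bourdaud and Meyer (1991). Its proof uses adaptive piecewise polynomial approximation, as in Birman and Solomjak (1967).

**Lemma 6.1.** *For every $j\ge0$,*
$$\sum_{Q\in\mathcal D_j}b_Q^p+\sum_{Q\in\mathcal D_j\text{ flat}}y_Q^p\lesssim2^{-j\alpha p}\bar{\mathcal E}_j.$$

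*Proof.* Let $v_{[i]}=\sum_{2^i\le\lambda<2^{i+1}}v_\lambda\phi_\lambda$. For $R\in\mathcal D_i$, let $a_R=\max_{0\le r\le N}|R|^r\sup_R|v_{[i]}^{(r)}|$, where $N=N_1+1$ in case (FG). Then
$$\sum_{R\in\mathcal D_i}a_R^p\lesssim2^{-i\alpha p}\mathcal E_i(v).\tag{15}$$
For wavelets, this follows from the bounded overlap of supports. In case (FG), apply $\sup_R\psi^2\lesssim|R|^{-1}\int_R\psi^2+|R|\int_R\psi'^2$ to the derivatives of $v_{[i]}$ and use Parseval's identity.

Next,
$$b_Q\lesssim\sup\{2^{(i-j)\alpha/2}a_R:\ i>j,\ R\in\mathcal D_i,\ R\cap7Q\ne\emptyset\}.$$
With (15), this proves the bound on $\sum b_Q^p$.

For $i\le j$ and $R\in\mathcal D_i$, put $\tilde a_R=2^{-(j-i)(1+\alpha/2)}a_R$. Fix $t>0$, and call $R$ *large* if $\tilde a_R>ct$. Split each large $R$ into $\lceil(\tilde a_R/ct)^{p/2}\rceil$ equal parts. On each part, replace $v_{[i]}$ by a Taylor polynomial of degree $N-1$. On the other cells, replace it by 0.

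Since $(N-N_1)p/2\ge1$, the error in the $r$-th derivative, multiplied by $2^{-jr}$, is at most $ct\,2^{-(j-i)(1-\alpha/2)}$ for $2\le r\le N_1$. Sum over $i\le j$ and take $c$ small. We obtain a piecewise polynomial $P$ of degree less than $N$ with
$$2^{-jr}|v_{\le j}^{(r)}-P^{(r)}|\le t/100,\qquad2\le r\le N_1 .$$
Its number of breakpoints per period is $M(t)\lesssim\sum_{R\text{ large}}(\tilde a_R/t)^{p/2}$.

We claim that at most $CM(t)$ flat cells have $y_Q>t$. For such a cell, flatness and the mean value theorem give
$$\max_{2\le r\le N_1}|Q|^r\sup_{7Q}|v_{\le j}^{(r)}|\ge y_Q/10.$$
In particular, no such cell exists if no $R$ is large.

Discard the cells within distance $C|Q|$ of a breakpoint, or of a complex root of the polynomial $P''$ on their piece. There are $O(M(t))$ of them. At distance at least $\rho$ from the roots, $|P^{(2+r)}|\le(N/\rho)^r|P''|$. So, for $C$ large, each remaining cell satisfies $|Q|^2|P''|\ge0.08\,y_Q$ on $20Q$. Consequently $|Q|^2|v''_{\le j}|\ge0.07\,y_Q$ on $20Q$.

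By flatness, $v'_{\le j}$ then has a zero in $20Q$. This zero lies in the set $\{4^{-j}|P''|>t/100\}$. That set consists of $O(M(t))$ intervals, on each of which $v'_{\le j}$ is strictly monotone. This proves the claim.

Integrating the claim against $pt^{p-1}dt$ gives $\sum_{\text{flat}}y_Q^p\lesssim\sum_R\tilde a_R^p$. The lemma follows from (15). ∎

Let $\mathcal E^{[\alpha']}$ denote the energy with $\beta$ replaced by $\alpha'+1/2$.

**Lemma 6.2.** *Let $0<\alpha'\le3$.*

*(i) For periodic $W\in C^{N_1}$ and $\Delta=2^{-J}$,*
$$\mathcal E^{[\alpha']}(W)\lesssim\Delta^{-\alpha'p}\sum_{Q\in\mathcal D_J}\Big(\max_{0\le r\le N_1}\Delta^r\sup_Q|W^{(r)}|\Big)^p.$$

*(ii) Let $\delta$ be positive, periodic and 1-Lipschitz. Let $U$ be periodic, with $|U^{(r)}|\lesssim\delta^{-r}$ for $1\le r\le N_1$ and*
$$U(x)-U(x')\lesssim\log\{2+|x-x'|/\delta(x)\}.$$
*Then $\mathcal E^{[\alpha']}(U)\lesssim\int_0^1\delta^{-1-\alpha'p}$.*

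*Proof.* When $p=2$, the Fourier energy is equivalent to the energy in a smooth wavelet basis, since both are equivalent to a squared Sobolev seminorm (Meyer 1992). So it suffices to treat wavelets.

(i) Denote the sum on the right by $\Sigma$. At level $j$, the quantity $\sum_\lambda(2^{j/2}|W_\lambda|)^p$ is $O(\Sigma)$ if $j\le J$. If $j>J$, it is $O(2^{(j-J)(1-N_1p)}\Sigma)$ by the vanishing moments. Multiply by $2^{j\alpha'p}$ and sum.

(ii) Let $\delta_\lambda=\delta(x_\lambda)$ be the minimum of $\delta$ on the supporting interval of a wavelet of level $j$. If $2^j\delta_\lambda\ge1$, the vanishing moments give $2^{j/2}|U_\lambda|\lesssim(2^j\delta_\lambda)^{-N_1}$. Otherwise, the oscillation bound gives $2^{j/2}|U_\lambda|\lesssim(2^j\delta_\lambda)^{-\alpha'/2}$.

We have $\delta\asymp\delta_\lambda$ within distance $\min(\delta_\lambda,2^{-j})/2$ of $x_\lambda$. In both cases, therefore,
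$$2^{j\alpha'p}(2^{j/2}|U_\lambda|)^p\lesssim\int_{|x-x_\lambda|\le2^{-j}}\delta^{-1-\alpha'p}\min\{(2^j\delta)^{\alpha'p/2},(2^j\delta)^{1+\alpha'p-N_1p}\}\,dx.$$
These intervals have bounded overlap at each level. The minimum has a bounded sum over $j$, because $N_1>\alpha'+1/p$. ∎

### 6.3 Proof of Lemma 3.2

Constants in this proof do not depend on $L$, except for $C_L$.

**A local scale.** Let $\sigma(x)$ be the minimum of 1 and the length of the connected component of $\{v>v(x)-1\}\subset\mathbb R$ that contains $x$.

Suppose that $x\in Q\in\mathcal D_j$ and $\sigma(x)<2^{-j}$. Then $v$ takes the value $v(x)-1$ on both sides of $x$ within $3Q$. So either $b_Q\ge1/4$, or $v_{\le j}$ has a critical point in $3Q$ and $y_Q\ge1/2$. By Lemma 6.1, the number $n_j$ of such cells is $O(2^{-j\alpha p}\bar{\mathcal E}_j)$.

Define
$$\delta(x)=\min\Big\{\delta_1,\ \inf_y\big[L\max(\sigma(y),\Delta)+|x-y|\big]\Big\}.$$
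This function is periodic and 1-Lipschitz, and $\delta\ge L\Delta$.

A point $y$ with $\sigma(y)<1$ lies in one of the cells just counted, at a level $j\le J$ with $\max(\sigma(y),\Delta)\ge2^{-j-1}$. Integrate $\{L2^{-j-1}+\mathrm{dist}(x,Q)\}^{-1-\alpha p}$ for each such cell $Q$ and sum. This gives
$$\int_0^1\delta^{-1-\alpha p}\lesssim\delta_1^{-1-\alpha p}+L^{-\alpha p}\sum_{j\le J}n_j2^{j\alpha p}\lesssim\delta_1^{-1-\alpha p}+L^{-\alpha p}\Big(\sum_{j\le J}\mathcal E_j(v)+\bar{\mathcal E}_J\Big).\tag{16}$$

**A smooth majorant.** Let $U=\log(1+\eta G)$. We have
$$|\mathcal K_\delta^{(r)}(t)|\lesssim\mathcal K_\delta(t)(\delta+|t|)^{-r},\qquad\delta(y)+|x-y|\ge\delta(x).$$
Hence $|G^{(r)}|\lesssim\delta^{-r}G$. Similarly, $G(x)\le2\{1+|x-x'|/\delta(x)\}^2G(x')$. So $U$ satisfies the assumptions of Lemma 6.2(ii).

Since $\delta(x)\le L\max(\sigma(x),\Delta)$, there is an interval of length $\delta(x)/(2L)$ with endpoint $x$ on which $v\ge\min_{|y-x|\le\Delta}v(y)-1$. On this interval, $\mathcal K_{\delta(y)}(x-y)\gtrsim1/\delta(x)$. Therefore
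$$U(x)\ge\min_{|y-x|\le\Delta}v(y)-\log(1/\eta)-C_L .$$
Apply this at $x\pm2\Delta$ and use $|U'|\lesssim1/\Delta$. Enlarge $C_L$ and put $T=\log(1/\eta)+C_L$. For every $x$ there are then points $y_-<x<y_+$ such that
$$\Delta\le|y_\pm-x|\le3\Delta,\qquad U(x)+T\ge v(y_\pm)+1.\tag{17}$$

**Narrow peaks.** For $Q\in\mathcal D_J$, let $\zeta_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to 1 on $Q$ and supported inside $3Q$. Put
$$F=\sum_Q\Big(\sup_Q|v_{>J}|\Big)\zeta_Q,\qquad z=v_{\le J}-T-U+F .$$
Then $F\ge|v_{>J}|$. On $3Q$ we have $F\le3b_Q$ and $\Delta^r|F^{(r)}|\lesssim b_Q$.

Let $\mathcal H$ be the set of cells of $\mathcal D_J$ that meet $\{z>0\}$. Take $x\in Q\in\mathcal H$ with $z(x)>0$. By (17),
$$0<z(x)\le v_{\le J}(x)-v_{\le J}(y_\pm)+4b_Q-1\le3y_Q+4b_Q-1.$$
This has three consequences.

- We have $1\lesssim y_Q+b_Q$.
- We have $\Delta^r|z^{(r)}|\lesssim y_Q+b_Q$ on $3Q$ for $0\le r\le N_1$.
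- The derivative $v'_{\le J}$ is at most $4b_Q/\Delta$ somewhere in $[x,y_+]$, and at least $-4b_Q/\Delta$ somewhere in $[y_-,x]$. Hence $\Delta\inf_{7Q}|v'_{\le J}|\le4b_Q$. So $Q$ is flat or $y_Q\le16b_Q$.

Lemma 6.1 now gives
$$\#\mathcal H\lesssim\sum_{Q\in\mathcal H}(y_Q+b_Q)^p\lesssim\Delta^{\alpha p}\bar{\mathcal E}_J.\tag{18}$$

**Conclusion.** Let $\chi=1-\prod_{Q\in\mathcal H}(1-\zeta_Q)$, $W=\chi z-F$ and $u=U+W$. Since $\chi=1$ wherever $z>0$,
$$u-v_{\le J}+T=-(1-\chi)z\ge0.$$
Also,
$$u+v_{>J}=(1-\chi)(U-F+v_{>J})+\chi(v-T)\le\max(U,v-T).$$
This proves (a).

Add to $\mathcal H$ the neighbours of its cells. On the remaining cells, $u=U-F\ge-3b_Q$. With (18) and Lemma 6.1, this proves (b). The derivative bounds on $U$, $F$ and $z$ give (d).

Finally, the left side of (c) is at most $C\{\mathcal E^{[\alpha]}(u)+\Delta^{\kappa p}\mathcal E^{[\alpha+\kappa]}(u)\}$. By Lemma 6.2(i), Lemma 6.1 and (18), the function $W$ contributes $O(\bar{\mathcal E}_J)$. By Lemma 6.2(ii) and $\delta\ge\Delta$, the function $U$ contributes $O(\int_0^1\delta^{-1-\alpha p})$. Taking $L$ large in (16) proves (c). ∎

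### 6.4 Proof of Lemma 4.1

For $z\in\mathbb R^I$ and $t>0$, put
$$\rho_l=e^{Az_l-A^2/2},\qquad\bar\rho=\frac1I\sum_l\rho_l,\qquad\mu_l=\frac{Ie^{tz_l}}{\sum_ie^{tz_i}}.$$
Let $\chi\in C_c^\infty(\mathbb R^I)$ be permutation invariant, with values in $[0,1]$. Define
$$D_l=\chi\,\{\omega\bar\rho(\mu_l-1)-(\rho_l-\bar\rho)\},\qquad\omega=\frac{\mathbb E[\chi\sum_lZ_l(\rho_l-\bar\rho)]}{\mathbb E[\chi\bar\rho\sum_lZ_l(\mu_l-1)]}.$$
As $\chi\uparrow1$ and $t\to\infty$, the numerator of $\omega$ tends to $(I-1)A$. The limit of its denominator is at least $I\,\mathbb E\max_lZ_l-A$. So, for fixed $A$, we can make $\omega$ positive and arbitrarily small by taking $I$ large.

We have $\sum_lD_l=0$ and $\sum_l\mathbb EZ_lD_l=0$. By symmetry, $\mathbb ED_l=0$ and $\mathbb EZ_iD_l=0$ for all $i,l$. Gaussian integration by parts then gives $\mathbb E\nabla D_l=0$. Moreover,
$$\rho_l+D_l=(1-\chi)\rho_l+\chi\bar\rho\,(1-\omega+\omega\mu_l)>0,$$
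and
$$\mathbb E\min(\rho_l,1)\le e^{-A^2/8},\qquad\mathbb E|\rho_l+D_l-1|\le\mathbb E(1-\chi)|\rho_l-1|+\sqrt{e^{A^2}/I}+2\omega .$$
Choose $A$, then $I$, then $t$ and $\chi$, so that these two bounds add up to less than $\epsilon$.

Take continuous periodic functions $0\le V\le A$ and $0\le W\le1$ as follows. The function $V$ is supported in an arc of length $1/I$. The function $W$ is supported in $\{V=A\}$ and equals 1 on all but a fraction $\epsilon/6$ of that arc. Set
$$V_l(y)=V(y-l/I),\qquad d(y,z)=\sum_lW(y-l/I)D_l(z).$$
Then $\rho+d>0$. The expectation in the lemma is at most 3 for every $y$, so its integral is less than $3\epsilon/2$.

Finally, replace $V$ and $W$ by sufficiently close trigonometric polynomials. Positivity persists because $d$ has compact support in $z$, and the same fact provides $B$. The integral stays below $2\epsilon$ by dominated convergence. The term $q=0$ of $d$ vanishes because $\sum_lD_l=0$. ∎

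## References

Agapiou, S. and Castillo, I. (2024). "Heavy-tailed Bayesian nonparametric adaptation." *Annals of Statistics*, 52. arXiv:2308.04916.

Baraud, Y. and Birgé, L. (2020). "Robust Bayes-like estimation: Rho-Bayes estimation." *Annals of Statistics*, 48: 3699–3720.

Barron, A., Schervish, M., and Wasserman, L. (1999). "The consistency of posterior distributions in nonparametric problems." *Annals of Statistics*, 27: 536–561.

Birman, M. S. and Solomjak, M. Z. (1967). "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$." *Mathematics of the USSR-Sbornik*, 2: 295–317.

Bourdaud, G. and Meyer, Y. (1991). "Fonctions qui opèrent sur les espaces de Sobolev." *Journal of Functional Analysis*, 97: 351–360.

Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). "Approximation of zonoids by zonotopes." *Acta Mathematica*, 162: 73–141.

Devroye, L. (1983). "The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates." *Annals of Statistics*, 11: 896–904.

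Diaconis, P. and Freedman, D. (1986). "On the consistency of Bayes estimates." *Annals of Statistics*, 14: 1–26.

Dolera, E., Favaro, S., and Giordano, M. (2026). "Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families." arXiv:2608.11130.

Freedman, D. (1963, 1965). "On the asymptotic behavior of Bayes' estimates in the discrete case," I and II. *Annals of Mathematical Statistics*, 34: 1386–1403 and 36: 454–456.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. (2000). "Convergence rates of posterior distributions." *Annals of Statistics*, 28: 500–531.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Kleijn, B. and van der Vaart, A. (2006). "Misspecification in infinite-dimensional Bayesian statistics." *Annals of Statistics*, 34: 837–877.

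Körner, T. W. (1996). "Divergence of decreasing rearranged Fourier series." *Annals of Mathematics*, 144: 167–180.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Rivoirard, V. and Rousseau, J. (2012). "Posterior concentration rates for infinite dimensional exponential families." *Bayesian Analysis*, 7: 311–334.

Rudelson, M. and Vershynin, R. (2008). "On sparse reconstruction from Fourier and Gaussian measurements." *Communications on Pure and Applied Mathematics*, 61: 1025–1045.

Schwartz, L. (1965). "On Bayes procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4: 10–26.

Scricciolo, C. (2006). "Convergence rates for Bayesian density estimation of infinite-dimensional exponential families." *Annals of Statistics*, 34: 2897–2920.

Temlyakov, V. N. (1998). "Greedy algorithm and $m$-term trigonometric approximation." *Constructive Approximation*, 14: 569–587.

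van der Vaart, A. and van Zanten, J. H. (2008). "Rates of contraction of posterior distributions based on Gaussian process priors." *Annals of Statistics*, 36: 1435–1463.
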